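# Contextual Combinatorial Cascading Bandits without Independence: How Constraints and Position Discounts Determine the Learning Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Contextual combinatorial cascading bandits assume that clicks are independent given the features. We remove this assumption by giving each user a hidden taste vector from an unknown distribution, and ask how long it takes to compete with the optimal list. Let the features have dimension $d$, let lists have length $K$ and position discounts $\gamma_k$, and let the feasibility constraint act separately on consecutive segments of $b$ positions. Every constraint has this form with $b=K$. For $d\ge K^{30}$, the worst-case number of rounds needed for average regret $\epsilon$ is $d^{s}$, where

$$s=\max_{k:\gamma_k>\epsilon}\min\{k,\sqrt{bk\gamma_k/\epsilon}\}.$$

This is tight up to constant changes in $\epsilon$, a factor $\mathrm{poly}(1/\epsilon)$, and a factor $O(\log^{3/2}(1/\epsilon))$ in the exponent. Without discounts and as $K\to\infty$, the fraction of the optimal reward that can be guaranteed in $d^D$ rounds has three phases: $0$ for $D\ll b$, one half for $b\ll D\ll\sqrt{bK}$, and $1$ for $D\gg\sqrt{bK}$. The results are statistical, and our algorithm is not computationally efficient.

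## 1. Introduction

In the model of Li et al. (2016), an agent shows a feasible list, the user clicks on the first attractive item, and a click at position $k$ earns $\gamma_k$. Attraction probabilities are linear in known features, and items attract independently.

Independence means that the features capture everything that links a user's reactions to different items. When they do not, a skipped item is evidence about the next one, and a good list must hedge across kinds of users. The standard algorithms for this situation either settle for a constant fraction of the optimal reward or treat each list as a separate arm. We determine how many rounds it takes to do better.

We keep the reward, feedback and regret of Li et al. (2016), but let the parameter vector vary at random from user to user. Their linearity assumption still holds, and only independence is lost. With one-hot features, every joint distribution of attractions is allowed.

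The answer depends on the discounts and on the *width* $b$ of the feasible set, which is the length of the segments that can be chosen independently of each other. Define

$$s(\epsilon)=\max_{k:\gamma_k>\epsilon}\min\Big\{k,\sqrt{bk\gamma_k/\epsilon}\Big\},\tag{1}$$

with $s(\epsilon)=0$ if $\gamma_1\le\epsilon$. We prove the following, with absolute constants $c,C>0$.

- **Upper bound (Theorem 3.3).** For $\epsilon<\min\{\gamma_1,1/2\}$ and every feasible set of width $b$, regret $9\epsilon T$ is achievable once $T\ge\epsilon^{-C}(dK)^{Cs(\epsilon)\log^{3/2}(1/\epsilon)}$. The contexts may be adversarial and the number of items arbitrary.
- **Lower bound (Theorem 3.6).** If $d\ge K^{30}$ and $T\le\epsilon d^{cs(16\epsilon)}$, some feasible set of width $b$ forces regret $\epsilon T$. For $b=1$ it suffices that $d\ge K^3$, and the features are one-hot.
- **Three phases (Theorem 3.10).** Without discounts, for $d\ge K^{30}$ and $K\to\infty$, the attainable fraction of the optimum moves from $0$ to $1/2$ at $\log_dT\asymp b$. It stays at $1/2$ until $\log_dT\asymp\sqrt{bK}$, and then moves to $1$.

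The table gives the order of $s(\epsilon)$ in the main cases.

| Feasible set | $\gamma_k=1$ | $\gamma_k=1/k$ |
|---|---|---|
| One pool of items per position ($b=1$) | $\min\{K,\sqrt{K/\epsilon}\}$ | $\min\{K,1/\sqrt\epsilon\}$ |
| Width $b$ | $\min\{K,\sqrt{bK/\epsilon}\}$ | $\min\{K,1/\epsilon,\sqrt{b/\epsilon}\}$ |
| Arbitrary ($b=K$) | $K$ | $\min\{K,1/\epsilon\}$ |

For example, take $q\ge K^2$ candidates per position, arbitrary click dependence, no discounts and a small fixed $\epsilon$. There are $q^K$ lists, and for large $K$, $q^{\Theta(\sqrt K)}$ rounds are necessary and sufficient. With $q^{o(\sqrt K)}$ rounds, no algorithm asymptotically improves on the greedy guarantee of one half.

The lower bounds are worst-case over feasible sets of a given width, so particular families, such as unconstrained lists, may be easier. For $b\ge2$ the hard instances can have $d^{\Theta(b)}$ items. We do not determine the regret rate at horizons far beyond $d^K$.

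## 2. Related Works

Cascading bandits and their combinatorial version were introduced by Kveton et al. (2015a;b). Li et al. (2016) added contexts and position discounts. Under independence, variance-aware algorithms later reached regret $\tilde O(d\sqrt T)$ in the undiscounted linear model (Vial et al., 2022; Liu et al., 2023).

For dependent clicks, Radlinski et al. (2008) compete with a $1-1/e$ fraction of the optimum. Streeter et al. (2009) obtain that fraction for assignments of items to slots that may be left empty. Foster and Rakhlin (2021) treat contextual submodular rewards under matroid constraints. They obtain $1/2$ by playing only bases, and $1-1/e$ by also playing smaller sets. Theorem 3.10 shows that at polynomial horizons the restriction to bases really costs this much, even for coverage functions and with the click position observed. Beating $1-1/e$ is NP-hard in general (Feige, 1998), but this says nothing about the number of rounds.

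Two earlier lower bounds are closest to ours. Chen et al. (2021) show that adversarial combinatorial bandits with $N$ arms, a non-polynomial link and reward-only feedback have regret $\Theta_K(\min\{T,\sqrt{N^KT}\})$. Like us, they hide a planted set by matching moments. Their constant depends on $K$ in an unspecified way, so the bound does not locate the horizon at which a given accuracy becomes possible. Feige and Tennenholtz (2017) prove a barrier at $1/2$ for general submodular functions under queries of uniform size. They also show that coverage functions beat that barrier under a cardinality constraint.

Several of our tools are borrowed. The square root goes back to approximate inclusion–exclusion (Linial and Nisan, 1990). Truncating a series at a Poisson index is Borel summation, used for estimation by Orlitsky et al. (2016). Complex-analytic bounds of a similar kind appear in population recovery (Polyanskiy et al., 2017). Lemma 3.8 starts from interpolation at square nodes, as in Špalek (2008), and uses majority amplification, as in Buhrman et al. (2007). The online algorithm follows Exp4 (Auer et al., 2002).

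To our knowledge, the rate (1) and the three phases are new. So are the constructions in Lemmas 3.7 and 3.9, which make click positions uninformative.

## 3. Contextual Combinatorial Cascading Bandits with Hidden Tastes

### 3.1. Setting

Let $E$ be a finite set of items, and let $\mathcal S$ be a known set of lists of $K\ge2$ distinct items. Shorter lists are padded with blank items whose features are zero.

Cut the positions into consecutive *segments* of length $b$, the last possibly shorter. We say that $\mathcal S$ has **width** $b$ if it is a product $\mathcal S_1\times\mathcal S_2\times\cdots$, where $\mathcal S_i$ is any set of sublists for segment $i$ and different segments use different items. Every feasible set has width $K$. Paths in a layered network that pass through a fixed node every $b$ hops have width $b$.

In round $t$ the agent sees features $X_t=(x_{t,a})_{a\in E}$, where $x_{t,a}\in[-1,1]^d$ and $d\ge2$. The features may depend on the past. The user has a hidden taste $\theta_t$, drawn independently from an unknown distribution $\mu$ on $[-1,1]^d$. We assume that $0\le\theta^\top x_{t,a}\le1$ on the support of $\mu$. Given $\theta_t$, the attractions $\mathbf w_t(a)$ are independent Bernoulli variables with means $\theta_t^\top x_{t,a}$. Hence

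$$\mathbb E[\mathbf w_t(a)\mid X_t]=\theta_*^\top x_{t,a},\qquad\theta_*=\mathbb E\theta_t .$$

The independent model is the case of a point mass $\mu$.

The agent plays $\mathbf A_t\in\mathcal S$ and observes the first attractive position, or that there is none. The known discounts satisfy $1\ge\gamma_1\ge\dots\ge\gamma_K>\gamma_{K+1}=0$. The reward $\mathbf r_t$ is $\gamma_k$ for a click at position $k$, and zero if there is no click. For $A=(a_1,\dots,a_K)$ and $w\in[0,1]^E$, put

$$h_k(A,w)=\prod_{i\le k}(1-w(a_i)),\qquad f(A,w)=\sum_{k=1}^K(\gamma_k-\gamma_{k+1})(1-h_k(A,w)).$$

The expected reward is $f_t(A)=\mathbb E_{\theta\sim\mu}f(A,\theta^\top X_t)$, and the regret is

$$R(T)=\mathbb E\sum_{t=1}^T\Big(\max_{A\in\mathcal S}f_t(A)-f_t(\mathbf A_t)\Big).$$

### 3.2. Algorithm

We use the following standard guarantee.

**Theorem 3.1** (Theorem 2.2 in Cesa-Bianchi and Lugosi (2006), rescaled). *Let $\Pi$ be finite and let $\hat g_t:\Pi\to[-H,H]$ be arbitrary. Put $p_t(\pi)\propto\exp(\lambda\sum_{u<t}\hat g_u(\pi))$ with $\lambda=\sqrt{2\log|\Pi|/T}/H$. Then for every $\pi$,*

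$$\sum_{t\le T}\hat g_t(\pi)-\sum_{t\le T}\langle p_t,\hat g_t\rangle\le H\sqrt{2T\log|\Pi|}.$$

We also use barycentric spanners (Awerbuch and Kleinberg, 2008). Every finite subset of $\mathbb R^N$ contains at most $N$ vectors such that each of its members is a combination of them with coefficients in $[-1,1]$.

Fix $\epsilon<\min\{\gamma_1,1/2\}$, and write $s=s(\epsilon)$ and $\kappa=\max\{k:\gamma_k>\epsilon\}$. Let $\bar f$ be the sum defining $f$, restricted to $k\le\kappa$. It is the mean of the observable quantity $(\mathbf r_t-\gamma_{\kappa+1})_+$, and $0\le f-\bar f\le\epsilon$.

Fix any list $B\in\mathcal S$. For a set $I$ of segments, let $A_I\in\mathcal S$ agree with $A$ on $I$ and with $B$ elsewhere. For $j\ge1$, let $G_j$ consist of the segments whose first position $k$ satisfies $2^j\epsilon<\gamma_k\le2^{j+1}\epsilon$. Only $j\le J=\lfloor\log_2(1/\epsilon)\rfloor$ can occur.

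The *perturbation* of $A$ is the random list $\tilde A=A_I$, where $I$ contains each segment of $G_j$ independently with probability $1-2^{-j}$, and no other segment. Perturbing a list costs little. In return, its value can be extrapolated from lists that differ from $B$ in few positions.

**Lemma 3.2.** *There are known coefficients $c_I$ and an integer $M\le\min\{\kappa,O(s\log^{3/2}(1/\epsilon))\}$ with the following properties. First, $\|c\|_1\le(3K)^M$. Second, if $c_I\ne0$, the segments in $I$ contain at most $M$ of the first $\kappa$ positions. Third, $g(A,w)=\sum_Ic_I\bar f(A_I,w)$ satisfies, for all $A$ and $w$,*

$$|g(A,w)-\mathbb Ef(\tilde A,w)|\le2\epsilon,\qquad\mathbb Ef(\tilde A,w)\ge f(A,w)-2\epsilon.\tag{2}$$

*Proof.* For the second inequality, condition on the attractions and let $k$ be the first attractive position of $A$. If its segment is kept, $\tilde A$ earns at least $\gamma_k$. A segment of $G_j$ is lost with probability $2^{-j}$, and there $\gamma_k\le2^{j+1}\epsilon$. In any other segment $\gamma_k\le2\epsilon$.

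For the first inequality, fix $k$. Let $\alpha_i$ and $\beta_i$ be the probabilities that $A$ and $B$, respectively, have no attractive item in the part of segment $i$ among the first $k$ positions. Then

$$\mathbb Eh_k(\tilde A,w)=\prod_{i\notin\cup_jG_j}\beta_i\cdot\prod_j\prod_{i\in G_j}\big(2^{-j}\beta_i+(1-2^{-j})\alpha_i\big).$$

Apply Lemma 3.4 below to each nonempty $G_j$, with $n_j=|G_j|$, $\eta=2^{-j}$ and $\ell=\log(4J/\epsilon)$. Let $D_j$ be the resulting degree. Each factor lies in $[0,1]$ and is approximated within $\epsilon/(2J)$. Multiplying the approximations gives coefficients $c_I$ that sum to one, do not depend on $k$, and satisfy

$$\Big|\sum_Ic_Ih_k(A_I,w)-\mathbb Eh_k(\tilde A,w)\Big|\le\Big(1+\frac{\epsilon}{2J}\Big)^J-1\le\epsilon .$$

Together with $0\le f-\bar f\le\epsilon$, this proves (2).

Let $b_0=\min\{b,\kappa\}$ and $M=\min\{\kappa,b_0\sum_jD_j\}$. The claim about positions is immediate. Since $\sum_jD_j\le\sum_jn_j\le\kappa$, we also have $\|c\|_1\le(3K)^{\sum_jD_j}\le(3K)^M$.

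It remains to bound $b_0D_j$. Taking $k=b_0$ in (1) shows that $b_0\le s$, which settles the case $n_j=1$. If $n_j\ge2$, the last segment of $G_j$ starts at a position $k\ge bn_j/2$ with $\gamma_k>2^j\epsilon$. Therefore

$$b_0D_j\le\min\Big\{2k,\ s+8\sqrt{2\ell}\sqrt{bk\gamma_k/\epsilon}\Big\}\le13\sqrt\ell\,s .$$

Summing over $j\le J$ finishes the proof. □

For each $I$ with $c_I\neq0$, let $\phi_{t,I}(A)$ be the tensor product of the vectors $(1,x_{t,a_k})$ over the positions $k\le\kappa$ that lie in the segments of $I$. Its dimension is at most $(d+1)^M$. For every $\theta$, the value $\bar f(A_I,\theta^\top X_t)$ is a linear function of $\phi_{t,I}(A)$. Choose a barycentric spanner $\mathcal B_{t,I}\subseteq\mathcal S$, so that

$$\phi_{t,I}(A)=\sum_{A'\in\mathcal B_{t,I}}\nu_{t,I}(A,A')\,\phi_{t,I}(A'),\qquad|\nu_{t,I}|\le1.\tag{3}$$

Algorithm 1 runs exponential weights on the policy class $\Pi$ of Lemma 3.5 below, with $H=(3K(d+1))^M/\epsilon$.

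**Theorem 3.3.** *There is an absolute constant $C$ such that, for every feasible set of width $b$ and every $0<\epsilon<\min\{\gamma_1,1/2\}$, Algorithm 1 has $R(T)\le9\epsilon T$ whenever*

$$T\ge\epsilon^{-C}(dK)^{C\min\{\kappa,\ s(\epsilon)\log^{3/2}(1/\epsilon)\}}.$$

**Algorithm 1** ExtrapolateCascade

```
//Initialization
Parameters: ε, T; coefficients c (Lemma 3.2); policies Π (Lemma 3.5)

for all t = 1, ..., T do
    Observe X_t and compute p_t as in Theorem 3.1

    with probability 1 - ε:    //Exploit
        Draw π from p_t and play the perturbation of π(X_t)
        ĝ_t(π) ← 0 for all π

    otherwise:                 //Probe
        Draw I with probability |c_I| / ||c||_1
        Draw A' uniformly from B_{t,I} and play A'_I
        ĝ_t(π) ← sign(c_I) ||c||_1 |B_{t,I}| ν_{t,I}(π(X_t), A')
                  · max{r_t - γ_{κ+1}, 0} / ε    for all π
end for
```

*Proof.* We have $|\hat g_t|\le H$. By (3), the mean of $\hat g_t(\pi)$ given the past and $X_t$ is

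$$g_t(\pi)=\mathbb E_{\theta\sim\mu}\,g(\pi(X_t),\theta^\top X_t).$$

By (2), and because the algorithm probes with probability $\epsilon$, its conditional expected reward is at least $\langle p_t,g_t\rangle-3\epsilon$. Let $\pi^*$ be the policy that Lemma 3.5 provides for $\mu$. Again by (2),

$$g_t(\pi^*)\ge f_t(\pi^*(X_t))-4\epsilon\ge\max_Af_t(A)-5\epsilon .$$

Taking expectations in Theorem 3.1 gives

$$R(T)\le8\epsilon T+H\sqrt{2T\log|\Pi|}.$$

The last term is at most $\epsilon T$ when $T\ge2H^2\log|\Pi|/\epsilon^2$. The bounds on $M$ and $|\Pi|$ now give the claim. □

**Lemma 3.4.** *Let $n\ge1$, $0<\eta\le1/2$, $\ell\ge1$ and $D=\min\{n,\lceil8\sqrt{n\ell/\eta}\rceil\}$. There are coefficients $c_I$, indexed by $I\subseteq[n]$ with $|I|\le D$, such that $\sum_Ic_I=1$, $\|c\|_1\le(2n+1)^D$, and for all $\alpha,\beta\in[0,1]^n$,*

$$\Big|\sum_Ic_I\prod_{i\in I}\alpha_i\prod_{i\notin I}\beta_i-\prod_{i=1}^n\big(\eta\beta_i+(1-\eta)\alpha_i\big)\Big|\le2e^{-\ell}.$$

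*Proof.* Put $\tau=1-\eta$, $\sigma=\ell/\eta$ and

$$F(y)=\prod_i\big((1-y)\beta_i+y\alpha_i\big)=\sum_jF_jy^j,\qquad F_j=\sum_{|U|=j}\prod_{i\in U}(\alpha_i-\beta_i)\prod_{i\notin U}\beta_i .$$

Let $Z$ be Poisson with a rate drawn uniformly from $[\sigma,2\sigma]$. We approximate $F(\tau)$ by $\sum_{j\le D}F_j\tau^j\,\mathbb P(Z\ge j)$.

Expanding the $F_j$ puts this sum in the required form, with $\|c\|_1\le\sum_{j\le D}\binom nj2^j\le(2n+1)^D$. Taking all $\alpha_i=\beta_i=1$ shows that $\sum_Ic_I=1$. The approximation error is

$$\sum_jF_j\tau^j\,\mathbb P(Z<j)+\sum_{j>D}F_j\tau^j\,\mathbb P(Z\ge j).\tag{4}$$

The generating function of $Z$ is

$$\varphi(y)=\frac{e^{2\sigma(y-1)}-e^{\sigma(y-1)}}{\sigma(y-1)},$$

and $\varphi(y)/(1-y)=\sum_m\mathbb P(Z\le m)y^m$ near zero. So the first sum in (4) is the residue at $u=0$ of

$$F(1/u)\,\frac{\tau\varphi(\tau u)}{1-\tau u}.$$

This function has no other pole in $\operatorname{Re}u\le1$. In that half-plane $|\varphi(\tau u)|\le2e^{-\ell}/(\sigma|1-\tau u|)$, so the function is $O(|u|^{-2})$ at infinity. The residue therefore equals $1/(2\pi\mathrm i)$ times the integral along the line $u=1+\mathrm iv$.

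On this line, each factor of $F(1/u)$ has modulus $|\alpha_i+\mathrm iv\beta_i|/|1+\mathrm iv|\le1$. Hence the first sum has absolute value at most

$$\frac1{2\pi}\int_{\mathbb R}\frac{2\tau e^{-\ell}}{\sigma(\eta^2+\tau^2v^2)}\,dv=\frac{e^{-\ell}}{\ell}\le e^{-\ell}.$$

The second sum is empty unless $n>D\ge8\sqrt{\sigma n}$, and in that case $D>64\sigma\ge\ell$. We have $|F_j|\le\binom nj$ and $\mathbb P(Z\ge j)\le(2\sigma)^j/j!$. So its $j$-th term has absolute value at most $(2e^2\sigma n/j^2)^j\le4^{-j}$, and the total is at most $4^{-D}\le e^{-\ell}$. □

**Lemma 3.5.** *There is a finite class $\Pi$ of maps from contexts to $\mathcal S$, with $\log|\Pi|\le(dK/\epsilon)^{O(1)}$, such that for every $\mu$ some $\pi\in\Pi$ is $\epsilon$-optimal in every context.*

*Proof.* Clip attraction probabilities to $[0,1]$. The expected reward for one taste is then a function of $(\theta,x_{a_1},\dots,x_{a_K})\in[-1,1]^{d(K+1)}$, and it is $2dK$-Lipschitz in the supremum norm. Take a grid of mesh $\epsilon/(20dK)$.

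Apply Hoeffding's inequality and a union bound over the grid of feature tuples. This gives $N=O(dK\epsilon^{-2}\log(dK/\epsilon))$ tastes whose average reward is within $\epsilon/4$ of the reward under $\mu$ at each grid tuple. After the tastes are rounded to the grid, the error is at most $\epsilon/2$ at every tuple.

Let $\Pi$ contain one policy for each $N$-tuple of grid tastes, namely the policy that maximizes their average reward. □

### 3.3. Lower Bound

**Theorem 3.6.** *There is an absolute constant $c>0$ with the following property. Assume that $d\ge K^{30}$, or that $b=1$ and $d\ge K^3$. For all discounts and all $\epsilon>0$, there are a feasible set of width $b$ and fixed features such that, for every algorithm and every*

$$T\le\epsilon\,d^{c\,s(16\epsilon)},$$

*some $\mu$ gives $R(T)\ge\epsilon T$.*

We describe a *user* by her attraction probability at each position, as a function of the item shown there. Unspecified probabilities are zero. A *population* is a finite collection of users with nonnegative masses. Its *click mass* at a position is the expected mass of users who click there. A *test* is a $[0,1]$-valued function of the item at one position.

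The first lemma lets us add or subtract a product of tests at one position while revealing nothing at the others.

**Lemma 3.7** (Relay). *Let $u_1,\dots,u_m$ be tests at positions $i_1<\dots<i_m$. Define users $0,\dots,m$, each of mass one, as follows. User $j\ge1$ has attraction $u_j$ at $i_j$. Every user $j\ge0$ has attraction $1-u_l$ at $i_l$ for all $l>j$. Then the click mass at each $i_j$ is exactly one, whatever the list.*

*For any position $k>i_m$, the users' attractions at $k$ can be chosen in $\{0,1\}$ so that the click mass at $k$ is $\prod_ju_j$, or so that it is $1-\prod_ju_j$.*

*Proof.* We show by induction that users $0,\dots,j$ have surviving mass one after position $i_j$. At $i_j$, the earlier survivors contribute click mass $1-u_j$, and user $j$ contributes $u_j$. So mass one clicks and mass one survives.

User $0$ accounts for $\prod_ju_j$ of the final survivors. Give attraction one at $k$ either to user $0$ alone or to all the other users. □

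Next we need a polynomial that vanishes to high order and can be realized by relays of small total mass.

**Lemma 3.8.** *There is an absolute constant $C_0\ge1$ such that, for all integers $m\ge2$, $p\ge1$ and $W\ge C_0$, there is a polynomial*

$$P(y)=y^m-\sum_Ne_N(1-y)^N$$

*of degree at most $7mp^2W$ that is divisible by $y^{mp}$ and satisfies*

$$P(1)=1,\qquad\sum_N(N+1)|e_N|\le C_0^2/W .$$

*Proof.* Take the nodes $\{2,3\}\cup\{1,4,\dots,p^2\}$ and the Lagrange weights $l_\nu=\prod_{\nu'\ne\nu}\nu'/(\nu'-\nu)$. Since

$$\prod_{j\le p,\ j\ne i}\frac{j^2}{|j^2-i^2|}=\frac{2\,p!^2}{(p-i)!\,(p+i)!}\le2,$$

we have $|l_{i^2}|\le12/|(i^2-2)(i^2-3)|$. Also $|l_2|,|l_3|\le3\prod_{i\ge2}(1-3/i^2)^{-1}$. So $\sum_\nu\nu|l_\nu|\le C_1$ for an absolute constant $C_1\ge1$.

These weights evaluate at zero every polynomial of degree at most $p+1$. Applying this to the falling factorials shows that $1-\sum_\nu l_\nu x^\nu$ is divisible by $(1-x)^p$.

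Now write $x=1-y$ and define

$$\omega=\frac{x+\dots+x^W}{W},\qquad U=\sum_\nu l_\nu\omega^\nu .$$

Then $U$ has degree at most $3p^2W$ and vanishes at $y=1$, and $1-U$ is divisible by $y^p$.

Use the submultiplicative norm $\|\sum_Nq_Nx^N\|=\sum_N(1+N/W)|q_N|$. We have $\|\omega^\nu\|\le1+\nu$. Since $y\omega=(x-x^{W+1})/W$, we also have $\|y\omega\|\le5/W$. It follows that $\|U\|\le2C_1$ and $\|yU\|\le5C_1/W$. Put

$$P=y^m\sum_{j<m}\binom{2m-1}{j}U^j(1-U)^{2m-1-j}.$$

This polynomial has degree at most $7mp^2W$, is divisible by $(1-U)^m$, and equals one at $y=1$. Moreover,

$$y^m-P=(yU)^m\sum_{j\ge m}\binom{2m-1}{j}U^{j-m}(1-U)^{2m-1-j}.$$

The norm of this difference is at most $(C_0/W)^m$, where $C_0=20C_1(1+2C_1)$. Therefore $\sum_N(N+1)|e_N|\le W(C_0/W)^m\le C_0^2/W$. □

For a polynomial $P$ of degree at most $n$, define $P^\sharp(z_1,\dots,z_n)$ by replacing $y^j$ with the average of $\prod_{i\in I}z_i$ over all $j$-subsets $I$. Under this map, $(1-y)^N$ becomes the average of $\prod_{i\in I}(1-z_i)$ over $N$-subsets, and $P^\sharp(\mathbf 1)=P(1)$. If $y^D$ divides $P$, then $P^\sharp$ vanishes on every Boolean vector with fewer than $D$ ones.

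An *ideal population* on $n$ slots is a population in which every attraction at slot $i$ is one of $0,1,z_i,1-z_i$. One should think of $z_i$ as indicating that slot $i$ shows a hidden good choice. The click masses $C_i(z)$ are multilinear in $z$. We call the population **$D$-flat** if $C_i(z)=C_i(\mathbf 0)$ for all $i$ and all Boolean $z$ with fewer than $D$ ones.

The next lemma turns each slot into a run of $b'$ positions, and multiplies the exponent of the learning time by $b'$.

**Lemma 3.9** (Simulation). *Assume the conditions on $d$ in Theorem 3.6. Let $nb'\le K$, where either $b'=b$, or $n=1$ and $b'\le b$. Take a $D$-flat ideal population of mass one on $n$ slots, and put $V(z)=\sum_i\gamma_{ib'}C_i(z)$.*

*Then there are a feasible set of width $b$, fixed features, and numbers $0\le v\le\xi\le1/K$ with the following property. For every algorithm and every $T$, there is a $\mu$ whose optimal reward is at least $v+(1-\xi)V(\mathbf 1)$, and under which the algorithm's average expected reward is at most*

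$$v+(1-\xi)V(\mathbf 0)+T\,d^{-b'D/10}.$$

*Proof.* All positions after $nb'$ are blank.

*Step 1: the case $b'=1$.* Give each of the first $n$ positions $q=\lfloor d/K\rfloor\ge K^2$ items with one-hot features. Choose one hidden item per position uniformly, and let $z_i$ indicate that the list shows it. The ideal population is then a valid $\mu$, and we take $v=\xi=0$.

For any fixed list, the $z_i$ are independent with mean $\bar z=1/q$. Since $q\ge\sqrt d$, we have $n\bar z\le q^{-1/2}\le d^{-1/10}$.

*Step 2: items for $b'\ge2$.* Choose a prime $q$ between $\frac12(d/K)^{1/4}$ and $(d/K)^{1/4}$. Then $q\ge d^{1/5}\ge K^6$.

An item is a pair of a position and a polynomial $\chi$ over $\mathbb F_q$ of degree less than $b'$. A list is feasible if, in each of the $n$ runs of $b'$ positions, all items carry the same polynomial. Each position has its own $q^4$ feature coordinates, which are the indicators $\mathbb 1\{\chi(v_1)=v_2,\ \chi(v_3)=v_4\}$ for $v_1,\dots,v_4\in\mathbb F_q$.

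Choose a hidden polynomial $\chi_i^*$ for each run, independently and uniformly. Let $y_i$ be the fraction of points of $\mathbb F_q$ at which it agrees with the polynomial shown in run $i$. Either $y_i=1$ or $y_i\le\eta:=b'/q$. Hence $y_i$ and $y_i(1-y_i)/\eta$ are tests at every position of run $i$.

The functions $1$, $y_i$ and $y_i^2$ are linear in the features, with coefficients in $[0,1/q]$. So both tests, their complements and the constants $0,1$ are realized by taste coordinates in $[-1,1]$.

Put $z_i=y_i^{b'}$. For any fixed list, the $z_i$ are independent with mean $\bar z\le q^{-b'}+\eta^{b'}\le2\eta^{b'}$. Therefore

$$n\bar z\le(2K^2/q)^{b'}\le q^{-b'/2}\le d^{-b'/10}.$$

*Step 3: users for $b'\ge2$.* Replace each ideal user by a real user who reacts only to the last position of each run, with $y_i$ in place of $z_i$. To correct for this substitution, write

$$z_i=y_i-\eta\sum_{j=1}^{b'-1}y_i^{j-1}\cdot\frac{y_i(1-y_i)}{\eta}.\tag{5}$$

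Substitute (5) into the ideal user's click probability at slot $i$, and subtract the real user's click probability at position $ib'$. The difference is a signed sum of products of tests. Its coefficients have total absolute value at most $(1+b'\eta)^n-1\le2K^2/q$.

Each product uses at most $b'-1$ tests from each run, so its tests fit at distinct positions before $ib'$. By Lemma 3.7, a relay of at most $K$ users adds or subtracts that product at position $ib'$, and otherwise adds only constants to the click masses.

Summed over the slots and the ideal users, the relays have mass at most $2K^4/q\le1/K$. Normalize the total mass to one, and let $\xi$ be the share of the relays. The law of the click position is now

$$Q_0+(1-\xi)\sum_iC_i(z)\,\delta_{ib'},\tag{6}$$

with the remaining mass on "no click". Here $\delta_k$ is the point mass at $k$. The nonnegative measure $Q_0$ has mass at most $\xi$, and depends on neither the list nor the hidden polynomials. Let $v\le\xi$ be the reward it contributes. The list of hidden choices has $z=\mathbf 1$, which gives the bound on the optimal reward.

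*Step 4: information.* In both cases the feedback has law (6), with $Q_0=0$ when $b'=1$. Let $Q$ be this law at $z=\mathbf 0$.

By multilinearity and flatness, the total variation distance between (6) and $Q$ is at most $\mathbb P(\sum_iZ_i\ge D)$, where the $Z_i$ are independent Bernoulli variables with means $z_i$. For any fixed list, the average of this bound over the hidden choices is at most $(n\bar z)^D\le d^{-b'D/10}$.

Run the algorithm on independent feedback drawn from $Q$. Its lists are then independent of the hidden choices, and its expected reward per round is $v+(1-\xi)V(\mathbf 0)$. Couple this run with the real one until the feedback first differs. On average over the hidden choices, a difference occurs with probability at most $Td^{-b'D/10}$. Rewards are functions of the feedback and lie in $[0,1]$, so some hidden choice gives the stated bound. □

*Proof of Theorem 3.6.* The claim is vacuous if $\gamma_1\le16\epsilon$. Otherwise let $k$ attain the maximum defining $s=s(16\epsilon)$, so that $\gamma_k>16\epsilon$. Put $W=\lceil C_0^2\rceil$ and $n=\lfloor k/b\rfloor$.

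Suppose first that $n\le14W$. Use a single slot and a single user with attraction $z_1$, and take $b'=\min\{b,k\}$ and $D=1$. Then $V(\mathbf 1)-V(\mathbf 0)\ge\gamma_k\ge4\epsilon$, and $b'D=\Omega(k)=\Omega(s)$.

Now suppose that $n>14W$. Take $b'=b$ and

$$m=\Big\lfloor\min\Big\{\frac{\gamma_k}{8\epsilon},\frac{n-1}{7W}\Big\}\Big\rfloor\ge2,\qquad p=\Big\lfloor\sqrt{\frac{n-1}{7Wm}}\Big\rfloor\ge1 .$$

The polynomial $P$ of Lemma 3.8 has degree at most $n-1$. Thus $P^\sharp(z_1,\dots,z_{n-1})$ is a signed sum of products of the tests $z_i$ and $1-z_i$. Realize each product at slot $n$ by a relay. The total mass needed is at most

$$m+1+\sum_N(N+1)|e_N|\le m+2 .$$

Divide all masses by $m+2$, and fill up to mass one with users who never click. Then $C_i$ is constant for $i<n$, and $C_n$ is a constant plus $P^\sharp/(m+2)$. So the population is $D$-flat with $D=mp$, and

$$V(\mathbf 1)-V(\mathbf 0)\ge\frac{\gamma_k}{m+2}\ge4\epsilon,\qquad b'D=\Omega(b\sqrt{nm})=\Omega\Big(\min\Big\{k,\sqrt{bk\gamma_k/\epsilon}\Big\}\Big)=\Omega(s).$$

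In both cases Lemma 3.9, with $\xi\le1/2$, gives $R(T)/T\ge2\epsilon-Td^{-cs}\ge\epsilon$. □

As an illustration, take $\gamma_k=1/k$, $d\ge K^{30}$ and $T=d^D$, where $D\ge2$ is at most a small constant times $K$. Solving for $\epsilon$ in Theorems 3.3 and 3.6 shows that the minimax regret at width $b$ is $T\min\{1/D,\,b/D^2\}$, up to factors polylogarithmic in $D$.

### 3.4. Approximate Regret

Let all discounts equal one. Consider a sequence of parameters $(K,b,d,T)$ with $K\to\infty$ and $d\ge K^{30}$. Call a fraction $\alpha\in[0,1]$ *attainable* if, for all feasible sets of width $b$, there are algorithms such that

$$\mathbb E\sum_{t\le T}\Big(\alpha\max_Af_t(A)-f_t(\mathbf A_t)\Big)\le o(T),$$

uniformly over $\mu$ and the contexts.

**Theorem 3.10.** *The largest attainable fraction is*

1. *$0$, if $\log_dT=o(b)$;*
2. *$1/2$, if $b=o(\log_dT)$ and $\log_dT=o(\sqrt{bK})$;*
3. *$1$, if $\sqrt{bK}=o(\log_dT)$.*

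*Proof.* For the first case, apply Lemma 3.9 with $b'=b$, one slot, and one user with attraction $z_1$. The optimal reward is at least $1-1/K$. The algorithm earns at most $1/K+Td^{-b/10}=o(1)$ per round.

The third case follows from Theorem 3.3, by letting $\epsilon\to0$ slowly and using $s(\epsilon)\le\sqrt{bK/\epsilon}$.

*One half is attainable in the second case.* We use the online greedy scheme of Radlinski et al. (2008) and Streeter et al. (2009). Take $\Pi$ from Lemma 3.5 with $\epsilon=1/K$, and run one copy of exponential weights per segment. Each copy $i$ independently draws a policy $\pi_{t,i}$ and proposes segment $i$ of $\pi_{t,i}(X_t)$. Let $B_t$ be the resulting list.

Define the gain $g_{t,i}(\pi)$ as the probability of a click in segment $i$ when that segment of $B_t$ is replaced by the one from $\pi(X_t)$. This function depends only on the draws of the earlier copies. Clearly $\sum_ig_{t,i}(\pi_{t,i})=f_t(B_t)$. Moreover, a user who is attracted by $\pi(X_t)$ but not by $B_t$ is counted by some $g_{t,i}(\pi)$. Hence

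$$\sum_ig_{t,i}(\pi)\ge f_t(\pi(X_t))-f_t(B_t).$$

Each gain is linear in the tensor product of the vectors $(1,x_{t,a})$ over the segment. Play $B_t$ with probability $1-1/K$. Otherwise replace a uniformly chosen segment of $B_t$ by a uniformly chosen member of its barycentric spanner. As in Algorithm 1, this gives unbiased estimates of the gains, bounded by $K^2(d+1)^b$. Summing Theorem 3.1 over the copies gives

$$2\,\mathbb E\sum_tf_t(B_t)\ge\mathbb E\sum_t\max_Af_t(A)-T/K-d^{O(b)}\sqrt T .$$

The last two terms and the cost of probing are $o(T)$.

*No larger fraction is attainable in the second case.* Put

$$n=\lfloor K/b\rfloor,\qquad p=\lceil10\log_dT/b\rceil,\qquad W=\lfloor n/(14p^2)\rfloor .$$

The assumptions give $W\to\infty$. Take $P$ from Lemma 3.8 with $m=2$. Its degree is at most $n$, and $\zeta=\sum_N(N+1)|e_N|\to0$. Write $z^{(k)}=(z_1,\dots,z_k,0,\dots,0)$. We build an ideal population on $n$ slots from three parts.

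- For a uniformly random pair $i<j$, include two users of mass one. The first has attraction $z_i$ at $i$. The second has attraction $1-z_i$ at $i$ and $z_j$ at $j$. Their click mass in the first $k$ slots is $\mathbb 1\{i\le k\}+z_iz_j\mathbb 1\{j\le k\}$.
- For each $e_N>0$, include a user of mass $e_N$ with attraction $z_i$ at the slots of a uniformly random $N$-set $I$. Her click mass in the first $k$ slots is $e_N\big(1-\prod_{i\in I}(1-z_i^{(k)})\big)$.
- For each $e_N<0$, take the relay for the tests $1-z_i$ on a uniformly random $N$-set $I$. Omit user $0$, and give the others mass $|e_N|$. By Lemma 3.7, their click mass in the first $k$ slots is a constant plus $|e_N|\prod_{i\in I}(1-z_i^{(k)})$.

In total, the click mass in the first $k$ slots is $P^\sharp(z^{(k)})$ plus a constant that depends only on $k$. So the population is $2p$-flat.

Its mass lies between $2$ and $2+\zeta$. Its total click mass at $z=\mathbf 0$ lies between $1$ and $1+\zeta$, and is larger by exactly one at $z=\mathbf 1$. After normalization, $V(\mathbf 0)\to1/2$ and $V(\mathbf 1)\to1$.

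Finally, $Td^{-2pb/10}\le1/T\to0$. By Lemma 3.9, every algorithm earns at most $1/2+o(1)$ per round on some instance whose optimal reward is $1-o(1)$. □
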